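# Perfect learning of a ±1 spin glass from static ensembles of metastable states

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find, up to constant factors, how many metastable states are needed to recover *every* coupling of a random fully connected $\pm1$ Ising spin glass with an even number $N$ of spins. The states are drawn independently from a static ensemble: the uniform distribution on local minima ($r=0$), or a reweighting of it in a small fixed window of local fields that produces a pseudogap $P(b)\sim|b|^r$. The answer is $\Theta(N)$ states for $0\le r\le1$ and $\Theta(N\log N)$ for $r>1$. A polynomial-time algorithm that knows the reweighting attains both bounds. In these ensembles the Palmer–Pond exponent $r=1$ is thus the largest for which $O(N^2)$ bits of data determine the Hamiltonian. As a corollary, almost every $\pm1$ Hamiltonian of even size is the only $\pm1$ Hamiltonian with its set of metastable states. The distribution of states reached by a quench is not covered.

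## 1. Introduction

At zero temperature a magnet reveals its interactions only through the configurations in which it can rest. Kanter and Gotesdyner [1] asked whether these metastable states (MS) fix the Hamiltonian. Kuva, Kinouchi and Caticha [2] asked how many are needed, for a teacher with $\pm1$ couplings. From simulations of quenches, and an approximation that treats the local fields as independent, they concluded that $O(N)$ states suffice. They also introduced field distributions $P(b)\sim|b|^r$, which extend the linear law of Palmer and Pond [3], and showed that the learning exponent of the perceptron depends on $r$.

The overlap studied in [2] reaches one only as the number of examples per spin diverges. Here we ask when the Hamiltonian itself can be found, with no wrong coupling.

For a single binary perceptron with independent inputs, perfect learning from $O(N)$ examples is a classical prediction [4], with rigorous results in [5]. In a spin glass the inputs are correlated through the very matrix being learned. Rigorous results on inverse Ising problems [6,7], including those for metastable distributions [8], use thermal single-spin fluctuations, which a local minimum lacks. The literature on local minima gives their mean number [9–11] and existence theorems by the second moment method [12,13]. Learning needs more: control of their distribution in all directions at once, including directions that depend on the couplings.

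We obtain this control for even $N$ and for the static ensembles defined in Section 2. We deduce the order of the sample complexity of perfect learning in these ensembles, and find that it changes at $r=1$. To our knowledge no exact recovery theorem was known for this problem.

Several ideas are borrowed. Comparison with a Gaussian that matches two single-site moments comes from Opper and Winther [14]. The Fourier analysis of the local fields follows McKay and Wormald [15]. The logarithmic gain given by a linearly vanishing density is known in location estimation [16]. The analysis of the convex program follows [17].

## 2. Learning in a spin glass system

Throughout, $N$ is even. The teacher $B$ is symmetric with zero diagonal, and the $B_{ij}=\pm N^{-1/2}$, $i<j$, are independent fair signs. Its rows are $B_i$, and its Hamiltonian is $-\frac12 s\cdot Bs$. Put $h=Bs$ and $\lambda_i=s_ih_i$. A configuration $s\in\{\pm1\}^N$ is an MS if all $\lambda_i>0$. The student receives $p=\alpha N$ independent examples $s^\nu$ from

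$$\mu_B(s)\propto\prod_i g(\lambda_i),\qquad g(\lambda)=\min(1,\lambda/\varepsilon)^r\,\mathbf 1_{\lambda>0}.\tag{1}$$

For $r=0$ this is the uniform measure on MS. Positive constants $c,C$ depend only on $r$ and $\varepsilon$ unless indicated. "Whp" means with probability tending to one.

**The single-site law.** Let $\xi$ be standard normal, with density $\varphi$ and distribution function $\Phi$. Let $m$ be the maximizer, and $\mathcal S$ the maximum, of the concave function $\log(2\,\mathbb E g(a+\xi))-a^2/2$. The law

$$\pi(d\lambda)\propto g(\lambda)\varphi(\lambda-m)\,d\lambda$$

has mean $2m$. Call its variance $1-\gamma$. For $r=0$ we have $\varphi(m)=m\Phi(m)$, $m=0.5060\ldots$, $\gamma=2m^2$ and $\mathcal S=\mathcal S_0=0.1992\ldots$ These values are approached as $\varepsilon\to0$, uniformly in $r$. We take $\varepsilon<1$ so small that $\mathcal S>0.19$ and $m^2<\gamma<0.55$.

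Regard $\pi$ also as the symmetric law of $x=(s,h)=\pm(1,\lambda)$, with covariance $\Sigma$. Define

$$A_0=\begin{pmatrix}\gamma&-m\\-m&1\end{pmatrix},\qquad A=\Sigma^{-1}-A_0,$$

$$P(t)=(1,t)A(1,t)^{\mathsf T}=\frac{\gamma t^2-2m(1+\gamma)t+4m^2+(1-\gamma)^2}{1-\gamma}.$$

Since $\gamma>m^2$, $P$ is positive on $\mathbb R$. Also $(1-\gamma)P(2\cos\theta)=|1-2me^{i\theta}+\gamma e^{2i\theta}|^2$, and $1-2mz+\gamma z^2$ has no zero with $|z|\le1$. Hence the semicircle law divided by $P$ is a probability law with mean $2m$ and variance $1-\gamma$: it is a Bernstein–Szegő weight [18].

Let $G$ be the matrix with $2\times2$ blocks $G_{kl}=\big((B^{a+b}P(B)^{-1})_{kl}\big)_{a,b\in\{0,1\}}$. Always $\|G\|\le C$. At a fixed non-real point, the resolvent of $B$ is whp entrywise within $N^{-1/2+o(1)}$ of the semicircle value times the identity [19]. So whp

$$\|B\|\le3,\qquad \max_{k,l}|G_{kl}-\delta_{kl}\Sigma|\le N^{-2/5}.\tag{2}$$

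## 3. Results

**Theorem 1.** *There is an absolute $\varepsilon_0>0$ such that the following holds for every fixed $r\ge0$ and $0<\varepsilon\le\varepsilon_0$, as $N\to\infty$ through even values. Put*

$$p_N=\begin{cases}N,&0\le r\le1,\\ N\log N,&r>1.\end{cases}$$

*(i) A polynomial-time algorithm, given $r$, $\varepsilon$ and $\lceil Cp_N\rceil$ independent examples from (1), outputs $B$ exactly whp.*

*(ii) Given at most $cp_N$ such examples, any estimator outputs $B$ with probability tending to zero.*

**Corollary 2.** *For even $N$, all but a fraction $o(1)$ of the $\pm1$ Hamiltonians share their set of MS with no other $\pm1$ Hamiltonian.*

Indeed, for $r=0$, teachers with the same MS generate the same data. On a class of two or more such teachers any algorithm fails at least half the time, so the corollary follows from (i).

A heuristic explains the threshold. Making $k$ errors in a row moves its field by about $\sqrt{k/N}$. The examples then carry information of order $\alpha k\int_{\sqrt{k/N}}^1\lambda^{r-2}d\lambda$ against these errors. This must exceed their entropy $k\log(N/k)$. At $r=1$ the two have the same order at every scale $k$.

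The proof rests on the next proposition. Let $L=\log N$. Let $\mu$ be $\mu_B$ conditioned on $\max_i\lambda_i\le L$, with average $\langle\cdot\rangle$. We use two kinds of functions, which may depend on $N$:

- A *test function* is an $f\ge0$ supported in $(0,1]$ whose Riemann sums for $\pi(f)$, on both lattices $(4\mathbb Z\pm1)/\sqrt N$, are within a factor two of $\pi(f)$.
- A *balanced function* satisfies $\pi(f)=\pi(\lambda f)=0$, is affine with bounded coefficients on $[1,\infty)$, and is such that $fg$ has variation $O(1)$ on $(-\infty,1]$.

**Proposition 3.** *In the setting of Theorem 1, fix $O(\log\log N)$ deterministic test functions and balanced functions. Whp, $\mu$ is within $N^{-10}$ of $\mu_B$ in total variation, its covariance is $P(B)^{-1}+o(1)$ in operator norm, and $\langle(w\cdot s)^4\rangle\le C$ for all unit $w$. Moreover, whp the following hold uniformly over these functions, all sites $i$ and all unit $w$ with $w_i=0$, where $X=s_i\,w\cdot s$.*

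*(a) For test functions, $\langle f(\lambda_i)(1+X^4)\rangle\le C\pi(f)$.*

*(b) For test functions, $\langle f(\lambda_i)\min(X^2,1)\rangle\ge c\pi(f)$ if $|w\cdot B_i|\le\frac12$.*

*(c) For test functions supported in $(0,c]$, $\langle f(\lambda_i)\mathbf 1_{X\le-c}\rangle\ge c\pi(f)$ if $w\cdot B_i=0$.*

*(d) For balanced functions, $\max_{j\ne i}|\langle f(\lambda_i)s_is_j\rangle|=o(N^{-1/2})$.*

By (a) and (b), $\mu(\lambda_i\le a)$ has order $a^{r+1}$ for fixed small $a$, so (1) does have pseudogap exponent $r$.

Section 4 derives Theorem 1 from Proposition 3. Section 5 derives the proposition from a two-replica estimate, which is proved in Section 6.

## 4. The algorithm and its optimality

Fix $B$ satisfying (2) and Proposition 3. We may assume that the examples come from $\mu$ and that $\alpha\ge2$.

For $p\ge2N$ independent centered vectors of length $O(\sqrt N)$, with covariance bounded above and below and with bounded fourth moments in every direction, the sample covariance has norm $O(1)$ with probability at least $1-1/N$ [20, Theorem 1]. So we may also assume

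$$\Big\|p^{-1}\sum_\nu s^\nu(s^\nu)^{\mathsf T}\Big\|\le C.\tag{3}$$

Each row $i$ is learned separately. Put $z^\nu=s_i^\nu s^\nu$, $\lambda^\nu=B_i\cdot z^\nu$ and $X_\nu=w\cdot z^\nu$.

**Initial estimate.** By linear programming find $J$ with $J_i=0$ and $J\cdot z^\nu\ge1$ for all $\nu$. The vector $\sqrt NB_i$ is feasible.

Fix a small $\eta>0$ and put $a_0=c\sqrt\eta$, with $c$ from (c). The sets $\{\lambda_i\le a_0,\ X\le-c\}$, indexed by unit $w\perp e_i,B_i$, have probability at least $c(\eta)$ and VC dimension $O(N)$. If $\alpha\ge C(\eta)$, the $\epsilon$-net theorem [21] shows that all of them contain an example, with probability at least $1-e^{-N}$.

Write $J=uB_i+vw$ with $v\ge0$ and such a $w$. The corresponding example gives $u\lambda^\nu>cv$, so $u>0$ and $v/u\le\sqrt\eta$. Hence at most $\eta N$ signs of $J$ are wrong.

**Error correction.** Suppose that $\hat B_i$, with off-diagonal entries $\pm N^{-1/2}$, has at most $k$ errors, where $1\le k\le\eta N$. We reduce this bound to $\lfloor k/4\rfloor$.

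Let $\theta=\sqrt{k/N}$. Let $t$ be the largest power of two not exceeding $\log_2(N/k)$, and put $\tau=2^{-t/8}\ge\theta^{1/4}$. Only $O(\log\log N)$ values of $\tau$ occur. Fix a small $a\le\varepsilon$, and take $\eta$ so small that $\tau\le a/8$. Define

$$\psi(\lambda)=\Big(\frac1{\max(\lambda,\tau)}-\frac1a\Big)_+,\qquad f_*(\lambda)=\frac{\mathbf 1_{2\tau\le\lambda\le a/2}}{\lambda^2},\qquad I=\pi\Big(\frac{\mathbf 1_{\lambda\le a}}{\max(\lambda,\tau)^2}\Big).$$

The density of $\pi$ is comparable to $\lambda^r$ on $(0,\varepsilon]$. Hence $\pi(f_*)\ge cI$, $\pi(\psi^2)\le I$, $\pi(\psi)\le aI$, and $\psi g$ has variation at most $CI$. Moreover

$$I\ge c(a)\,t\quad(r\le1),\qquad I\ge c(a)\quad(r>1).\tag{4}$$

Let $c_0+c_1\lambda$ be the projection of $\psi$ on affine functions in $L^2(\pi)$, and put $\tilde\psi=\psi-c_0-c_1\lambda$. Then $|c_0|+|c_1|\le C\pi(\psi)$. The function $\tilde\psi/I$ is balanced, and $f_*,\psi^2$ are test functions.

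With $\ell'=-\psi$, minimize the convex function

$$\mathcal L(J)=\frac1p\sum_\nu\Big[\ell(J\cdot z^\nu)+(c_0+c_1\hat B_i\cdot z^\nu)\,J\cdot z^\nu\Big]$$

to accuracy $N^{-2}$, subject to $J_i=0$ and $|J-\hat B_i|_1\le2k/\sqrt N$. This takes polynomial time, and $B_i$ is feasible. The linear term cancels the bias caused by the correlations of the examples.

We claim that $|J-B_i|\le\theta/2$, so that at most $k/4$ signs of $J$ are wrong. By convexity it suffices to prove $\mathcal L(B_i+\theta w/2)>\mathcal L(B_i)+N^{-2}$ for all $w$ in

$$W_k=\{w:\ |w|=1,\ w_i=0,\ |w|_1\le8\sqrt k\}.$$

Since $\ell''(\lambda)=\lambda^{-2}$ on $[\tau,a]$ and $\theta\le\tau$, convexity and (3) give

$$\mathcal L(B_i+\tfrac\theta2w)-\mathcal L(B_i)\ge\frac{\theta^2}{32p}\sum_\nu f_*(\lambda^\nu)\min(X_\nu^2,1)-\frac\theta{2p}\Big|\sum_\nu\tilde\psi(\lambda^\nu)X_\nu\Big|-CaI\theta^2.\tag{5}$$

The set $W_k$ lies in nine times the convex hull of the $k$-sparse unit vectors, and the coordinates of $z^\nu$ are signs. So for independent random signs $\sigma_\nu$ and any numbers $u_\nu$,

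$$\mathbb E_\sigma\sup_{W_k}\Big|\sum_\nu\sigma_\nu u_\nu X_\nu\Big|\le C\Big(kt\sum_\nu u_\nu^2\Big)^{1/2}.$$

We combine this with symmetrization and standard concentration inequalities [22], noting that $kt\ge cL$. The next two bounds hold uniformly on $W_k$ with probability $1-O(N^{-3})$.

The average of $f_*\min(X^2,1)$ has mean at least $cI$ by (b), since $|w\cdot B_i|\le8\theta$. By contraction and bounded differences, its deviation is at most $C\tau^{-2}\sqrt{kt/p}\le C\sqrt{\theta t}$. This is below $cI/2$ when $\eta$ is small.

The average of $\tilde\psi X$ has mean $o(I\theta)$ by (d). By (a) and the fourth-moment bound, $\langle\tilde\psi^2(1+X^2)\rangle\le CI$. Also $|\tilde\psi X|\le C\sqrt k\,(N^{1/8}+IL)$. Bousquet's inequality therefore bounds its deviation by $C\sqrt{Ikt/p}+o(I\theta)$.

The right side of (5) is thus at least

$$I\theta^2\Big(c-Ca-C\sqrt{t/(\alpha I)}-o(1)\Big).$$

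Choose $a$, then $\eta$, then $\alpha$. By (4), the bracket is bounded below by a positive constant for $\alpha=C$ if $r\le1$, and for $\alpha=C\log N$ if $r>1$. This proves the claim.

The events used do not involve $\hat B_i$, and whp they hold for all $i$ and $k$. The same examples therefore serve in all $O(\log N)$ rounds, after which no error remains. This proves Theorem 1(i).

**Lower bounds.** There are $2^{N(N-1)/2}$ teachers and at most $2^{Np}$ data sets. So $p\le N/2-1$ gives success probability at most $2^{-N/2}$. This settles $r\le1$.

Let $r>1$ and $\delta=\min(1,(r-1)/2)$. Call $B$ good if $\mu_B(\lambda_i^{-2-\delta})\le C$ for all $i$. By (a), $B$ is good whp. Let $B^e$ be $B$ with the coupling $e=\{i,j\}$ reversed, and suppose that both are good.

The set $\Omega=\{\lambda_i,\lambda_j\ge4/\sqrt N\}$, defined using $B$, has probability $1-O(N^{-1-\delta/2})$ under both measures. On $\Omega$ the ratio of the unnormalized weights (1) is $\exp O\big(N^{-1/2}(\lambda_i^{-1}+\lambda_j^{-1})\big)$. The two measures conditioned on $\Omega$ therefore have $\chi^2$ divergence $O(1/N)$. For $\alpha\le\log N$ and any set $\mathcal A$ of data, Cauchy–Schwarz gives

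$$\mu_{B^e}^{\otimes p}(\mathcal A)\le o(1)+Ce^{C\alpha}\,\mu_B^{\otimes p}(\mathcal A)^{1/2}.$$

Apply this to the disjoint sets on which the estimator outputs $B^e$, and average over $e$ and $B$. Since $B^e$ is uniformly distributed, the success probability is at most $o(1)+Ce^{C\alpha}/N$. This tends to zero for $\alpha\le c\log N$, and proves Theorem 1(ii). ∎

## 5. Correlations in the examples

### 5.1 Modified sites

Condition on the row parities $\prod_{j\ne k}\operatorname{sgn}B_{kj}$. From now on $\mathbb E$ refers to this conditional law, and all bounds are uniform in the parities.

It suffices to treat configurations with $\prod_k s_k=1$. Reversing one spin, together with its row and column, exchanges the two classes, and the assertions of Proposition 3 survive mixing. In this class $\lambda_k$ lies in a coset $\Lambda_k$ of $\Delta\mathbb Z$, where $\Delta=4/\sqrt N$. The coset is fixed by the parity of row $k$.

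Take an even $\kappa\in C_c^\infty(\mathbb R)$ with $\kappa(n)=\delta_{n0}$ on $\mathbb Z$ and $\sum_n n^j\kappa(t-n)=t^j$ for $j\le K'$, where $K'$ is a large absolute constant. One obtains it by blending local Lagrange interpolants with a smooth partition of unity.

Consider signed measures $\mathfrak m$ on $\{s=\pm1,\ |h|\le L+O(\Delta)\}$ with $\int e^{-|h|}d|\mathfrak m|=O(1)$. Let $\tilde{\mathfrak m}$ be the convolution of $\mathfrak m$ in $h$ with $\Delta^{-1}\kappa(\cdot/\Delta)$. A *weight* is a linear combination of distributions $x^\beta\partial^{\beta'}\tilde{\mathfrak m}$ on $\mathbb R^2$, with bounded coefficients, number of terms and orders. It is smooth in $h$.

The *base weight* $\chi_k^0$ comes from masses $\Delta g(\lambda)$ at the points $\pm(1,\lambda)$, for $\lambda\in\Lambda_k$ with $\lambda\le L$. Replacing $g$ by $gf$ defines $\chi_k^f$. With $x_k=(s_k,(Bs)_k)$, put

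$$\zeta[\chi](ds)=\mathcal N^{-1}\,\mathbf 1_{\prod\operatorname{sgn}s_k=1}\prod_k\chi_k(x_k)\,ds,$$

$$\mathcal N=e^{-Nm^2/2}\prod_k\ 2\Delta\!\!\sum_{\lambda\in\Lambda_k,\,\lambda\le L}\!\!g(\lambda)\varphi(\lambda-m).$$

Let $Z[\chi]$ be the total mass of this distribution on $\mathbb R^N$. In brackets we list only the weights at *modified* sites, which are distinct. All other sites carry their base weights. With no modified site we write $\zeta$ and $Z$. Then $\zeta/Z$ is $\mu$ conditioned on the class.

For a weight at site $k$ and a polynomial $F$, set

$$(\chi,F)=\int\chi F\,e^{-x\cdot A_0x/2}\Big/\int\chi_k^0\,e^{-x\cdot A_0x/2}.$$

Since $g$ has bounded variation, $(\chi^0,F)=\pi(F)+O(\Delta)$. Say that $\chi$ has *rank* $d$ if

$$|(\chi,x^\beta)|\le CN^{-(d-|\beta|)/4}\qquad\text{for all }|\beta|<d.$$

The following rules are immediate:

- Multiplication by a coordinate, or differentiation, costs at most one unit of rank.
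- An odd weight has rank 1. It equals $(b\cdot x)\chi^0$ plus a weight of rank 3, for a bounded $b\in\mathbb R^2$.
- An even weight equals $(\chi,1)\chi^0$ plus a weight of rank 2.

**Lemma 4.** *We have $\mathbb EZ\ge c$. If $0\le n\le8$ sites carry weights whose ranks are at most 4 and have sum $d$, then*

$$\mathbb E\,Z[\chi_1,\dots,\chi_n]^2\le CN^{-d/2}.$$

This is proved in Section 6. A union bound over all sites needs slightly more.

**Lemma 5.** *For $n\le5$, the variable $Y=N^{d/2}Z[\chi_1,\dots,\chi_n]^2$ satisfies $\mathbb E\,Y\log(1+Y)\le C$.*

*Proof.* Reversing the three couplings of a triangle $T$ preserves the parities. The triangles through a given vertex identify the conditioned ensemble with a discrete cube. Averaging over that vertex, we obtain Poincaré and log-Sobolev inequalities [22], with absolute constants, for the form

$$\mathcal E(F)=N^{-1}\sum_T\mathbb E\big(F(B^T)-F(B)\big)^2.$$

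Expand $Z[\chi](B^T)$ about $B$ to second order, with integral remainder. A term of order $j$ carries a factor $O(N^{-j/2})$ and $j$ operations. Each operation applies $\partial_h$ at one site of $T$ and multiplies by $s$ at another.

In the remainder the three fields are also translated by $O(\Delta)$. Fix the signs of the couplings and spins of $T$, and expand in $s_k-\operatorname{sgn}s_k$ up to the order of the distributions. This writes the remainder as $N^{-3/2}$ times a bounded combination of terms with other weights on $T$.

We now use Lemma 4, measuring $L^2$ norms in units of $N^{-d/4}$:

- If $T$ contains no modified site, every term is $O(1/N)$. For $j=1$ this is because two odd weights appear.
- If $T$ contains one, every term is $O(N^{-1/2})$. For $j=1$ at most one unit of rank is lost and at least one is gained. For $j=2$ at most two are lost, and in the remainder at most four.
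- The other $O(N)$ triangles contribute $O(1)$ each, since $B^T$ has the law of $B$.

Thus $\mathcal E(Z[\chi])\le CN^{-d/2}$, and the log-Sobolev inequality concludes. ∎

By convexity, an average of such variables $Y$ exceeds $\eta N$ with probability $O_\eta(1/(N\log N))$. Let $k_1,\dots,k_n$ denote the positions of the modified sites. It follows that

$$\max_{k_1}\sum_{k_2,\dots,k_n}Z[\chi_1,\dots,\chi_n]^2=o(N^{n-d/2})\tag{6}$$

in probability, simultaneously for $O(\log\log N)$ families of weights. In the rest of this section, error terms are understood in probability.

### 5.2 An exact identity

Put $\mathcal D=\nabla+Ax$, and let $\mathcal D_k$ act on the weight at site $k$. The adjoint of $\mathcal D$ for $(\cdot,\cdot)$ is $\Sigma^{-1}x-\nabla$, whose values have mean zero under $N(0,\Sigma)$. This Gaussian and $\pi$ have the same moments up to degree three. Together with parity, this shows that

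$$\mathcal D^\beta\chi^0\ \text{ has rank }\ 4-|\beta|,\qquad1\le|\beta|\le3.\tag{7}$$

Given $w$, let $v=P(B)^{-1}w$ and $y_k=(v_k,(Bv)_k)$. Then $\sum_k|y_k|^2\le C|w|^2$ and $w\cdot s=\sum_ky_k\cdot Ax_k$. Differentiation in $s$ along $v$ moves $x_k$ along $y_k$.

Let $\mathrm{He}_n$ be the monic Hermite polynomials for the variance $v\cdot w$. Integration by parts along $v$ and the Hermite recursion give

$$\int\mathrm{He}_n(w\cdot s)\,d\zeta[\chi]=\Big(\sum_ky_k\cdot\mathcal D_k\Big)^nZ[\chi].\tag{8}$$

On the right, $w$ enters only through the coefficients $y_k$. This is why our estimates hold in all directions at once.

Taking $n=2$ and polarizing yields

$$\int x_kx_l^{\mathsf T}d\zeta=ZG_{kl}+(G\Gamma G)_{kl},\qquad\Gamma_{kl}=\mathcal D_k\mathcal D_l^{\mathsf T}Z.\tag{9}$$

By (7) and Lemma 4, $\mathbb E\|\Gamma\|_F^2\le C$, and the off-diagonal blocks contribute only $O(1/N)$ to this. The diagonal blocks tend to zero uniformly, by (6). Hence $\|\Gamma\|=o(1)$.

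### 5.3 The normalization

We next show that $1/Z$ is tight. Apply the expansion in Lemma 5 to $Z$ itself. Each second-order term is $N^{-1}\big(O(Z)+O_{L^2}(N^{-1/4})\big)$. Each first-order term has two odd weights, so it is

$$O(N^{-1/2})\Big(b\cdot\Big[\int x_kx_l^{\mathsf T}d\zeta\Big]b'+O_{L^2}(N^{-1})\Big)$$

with bounded $b,b'$. By (9) and $\|G\|_F^2\le CN$,

$$N^{-1}\sum_T\big(Z(B^T)-Z(B)\big)^2\le CZ^2+o_{L^1}(1).$$

Bound each increment of $\log(Z+\eta)$ using the endpoint with the smaller $Z$. The Poincaré inequality then gives $\operatorname{Var}\log(Z+\eta)\le C+o(1)/\eta^2$. Lemma 4 and the Paley–Zygmund inequality give $\mathbb P(Z>c)>c$. Therefore $\limsup_N\mathbb P(Z<\eta)\le C/\log^2\eta$ for small $\eta$. With (9), this proves the assertion about the covariance.

To remove the cutoff $L$, fix $s$ and tilt the law of $B$ by $\prod_kg(\lambda_k)$. For two sites $i,j$, consider the sites $l\ne i,j$ with $B_{il}s_i\ne B_{jl}s_j$. Reversing both $B_{il}$ and $B_{jl}$ preserves $\lambda_i+\lambda_j$ and all other fields.

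Before tilting, and given everything else, $\lambda_i-\lambda_j$ is thus a sum of at most $N$ independent terms $\pm2/\sqrt N$, conditioned on a parity event of probability at least $\frac12$. If $\lambda_i+\lambda_j\ge10$, the tilt $g(\lambda_i)g(\lambda_j)\le1$ equals one with probability at least $\frac12$. So $\lambda_i-\lambda_j>L/2$ has tilted probability at most $Ce^{-L^2/32}$.

By Hoeffding's inequality and $\mathbb EZ\ge c$, the event $\min_k\lambda_k>10$ has tilted probability at most $C4^Ne^{-25N}$. Hence the states with a field above $L$ have expected weight $O(N^{-20}\mathcal N)$. This proves the total variation bound.

### 5.4 Proof of (a)–(c)

Normalize $f$ by $(\chi_i^f,1)=1$. Apply (8), with $n\le4$, to the weight $s^n\chi_i^f$ at site $i$. The left side is $\int f(\lambda_i)\mathrm{He}_n(X)\,d\zeta$.

Expand the right side according to the number $n_k$ of operators at each site $k$. Split every even weight into a multiple of $\chi^0$ and a part of rank 2. The sites that remain modified then have:

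- rank 3, if $k\ne i$ and $n_k=1$;
- rank 2, if their weight is even;
- rank 1 otherwise, which can happen only at $i$ and at one site with $n_k=3$.

We show that the terms with a modified site sum to $o(1)$, uniformly in $i$, $f$ and $w$. The number of odd weights is even. So the average rank is at least two, unless there are exactly two modified sites, both of rank 1.

Suppose first that the average rank is at least two. If some modified site is $i$ or has $n_k\ge2$, its coefficients are absolutely summable over its position. Apply Cauchy–Schwarz to the other positions and use (6). If there is no such site, there are at least two modified sites, all of rank 3. Apply Cauchy–Schwarz to all positions and use Lemma 4.

In the remaining case the sites are $i$ and some $k$ with $n_k=3$. Split both odd weights into linear parts and parts of rank 3. By (6), only a term $b\cdot[\int x_ix_k^{\mathsf T}d\zeta]\,b'$ can survive. It is uniformly $o(1)$ by (9) and (2), and $\sum_k|y_k|^3\le C$.

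The terms with no modified site sum to a bounded multiple of $Z$. This proves (a). The same argument with $f=1$ gives $\langle(w\cdot s)^4\rangle\le C$ for every unit $w$.

For $n\le3$ that multiple is $\big((y_i\cdot\mathcal D)^ns^n\chi_i^f,1\big)+O(\Delta)$. Move $\mathcal D$ onto its adjoint. We find that, under the measure tilted by $f$, the first three moments of $X$ are within $o(1)$ of those of

$$y_i\cdot\Sigma^{-1}(1,\lambda)+\sqrt V\,\xi,\qquad V=v\cdot w-y_i\cdot G_{ii}^{-1}y_i.\tag{10}$$

Here $\lambda$ has the lattice version of $\pi$ tilted by $f$, and $\xi$ is independent of it.

For $\tilde s\sim N(0,P(B)^{-1})$, $V$ is the variance of $w\cdot\tilde s$ given $\tilde s_i$ and $B_i\cdot\tilde s$. Thus $V\ge c\operatorname{dist}(w,\operatorname{span}(e_i,B_i))^2$. Under the hypothesis of (b), the second moment of $X$ is therefore bounded below. Together with (a), this gives (b).

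For (c), let $\bar s$ be the mean of $\tilde s$ given $(\tilde s_i,B_i\cdot\tilde s)=(1,0)$. It minimizes $s\cdot P(B)s$ under these constraints, which $e_i$ also satisfies. By Pythagoras,

$$(\bar s-e_i)\cdot P(B)(\bar s-e_i)=P(B)_{ii}-(G_{ii}^{-1})_{11}=\frac{\gamma^2}{1-\gamma}+o(1)<0.7.$$

Since $w_i=0$, the number $u=w\cdot\bar s=w\cdot(\bar s-e_i)$ satisfies $u^2\le0.7\,V$.

If $f$ is supported in $(0,a]$, the first three moments of (10) are within $O(a)+o(1)$ of those of $N(u,V)$. For that Gaussian,

$$\mathbb E\,X(X-u-\sqrt V)^2=2V(u-\sqrt V)\le-c.$$

For small $a$ the same bound holds, with a smaller $c$, under the tilted measure. On the other hand, by Hölder's inequality and (a), the left side is at least $-Cc'-C\,\mathbb P(X\le-c')^{1/4}$ for every $c'>0$. Taking $c'$ small proves (c).

### 5.5 Proof of (d)

We first show that even weights of rank 2 satisfy

$$\max_i|Z[\chi\text{ at }i]|\le N^{-1/3}\quad\text{whp}.\tag{11}$$

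For $b\in\mathbb R^2$ put

$$\chi^{[b]}=\big((b\cdot x)^2-b\cdot\Sigma b-(\Sigma b\cdot\mathcal D)^2\big)\chi^0.$$

By (9),

$$Z[\chi^{[b]}\text{ at }i]=b\cdot\big(Z(G_{ii}-\Sigma)+(G\Gamma G)_{ii}-\Sigma\Gamma_{ii}\Sigma\big)b.$$

This is $O(N^{-2/5})$ uniformly in $i$, by (2) and the Frobenius bounds on $\Gamma$.

Using the adjoint of $\mathcal D$, we get $(\chi^{[b]},1)=0$, and $(\chi^{[b]},F)=2F(\Sigma b)+O(\Delta)$ for quadratic forms $F$. So an even weight of rank 2 is a bounded combination of three fixed $\chi^{[b]}$, plus $O(\Delta)\chi^0$, plus a weight of rank 4. For the last part, Lemma 4 gives $\sum_i\mathbb EZ[\chi\text{ at }i]^2=O(1/N)$. This proves (11), simultaneously for $O(\log\log N)$ families.

If $f$ is balanced, $s\chi_i^f$ has rank 3. Take $w=e_j$ and $n=1$ in (8):

$$\int f(\lambda_i)s_is_j\,d\zeta=Z[(y_i\cdot\mathcal D)s\chi_i^f]+\sum_{k\ne i}Z[s\chi_i^f,\,(y_k\cdot\mathcal D)\chi_k^0].$$

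By (2), $|y_i|=O(N^{-2/5})$, so (11) makes the first term $O(N^{-2/5-1/3})$. The sum is $o(N^{-1/2})$ by (6) with $n=2$ and $d=6$. This completes the proof of Proposition 3, given Lemma 4. ∎

## 6. Two replicas: proof of Lemma 4

**Step 1: the first moment.** For fixed $s$, the $\lambda_k$ are the rescaled degrees of a uniform random graph. We use the McKay–Wormald formula [15]. For degrees $d_k=N/2+O(\sqrt N\log N)$ with even sum, the number of graphs is

$$(\sqrt2+o(1))\exp\Big(\frac14-\frac{\gamma_2^2}{4\varrho^2(1-\varrho)^2}\Big)\big(\varrho^\varrho(1-\varrho)^{1-\varrho}\big)^{\binom N2}\prod_k\binom{N-1}{d_k},$$

where $\varrho=\bar d/(N-1)$ and $\gamma_2=\sum_k(d_k-\bar d)^2/(N-1)^2$. By Stirling's formula, for $\ell\in\prod_k\Lambda_k$ with $|\ell|_\infty\le2L$,

$$\mathbb P(\lambda=\ell)=\Delta^N\prod_k\varphi(\ell_k)\,\exp\Big(\frac{N\bar\ell^{\,2}}4+O\Big(1+\frac1N\sum_k\ell_k^4\Big)\Big).$$

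Now $\bar\ell^{\,2}/4\ge m\bar\ell-m^2$ and Jensen's inequality give $\mathbb EZ\ge c$.

Linearizing $\bar\ell^{\,2}$ by a Gaussian integral gives an upper bound as well. On average, at most $e^{N(\mathcal S_0+o(1))}$ configurations have $|\lambda|_\infty\le2L$ and all but $O(1)$ of the $\lambda_k$ positive.

Call an error *negligible* if it is $O(N^{-20}\mathcal N^2)$. Carry out the $s$-derivatives in $\mathcal N^2Z[\chi]^2$. We obtain a sum over pairs of configurations, written as $N\times2$ matrices $S$ with rows $S_k$. Each pair contributes $N^{O(1)}$ terms

$$B_M\prod_kf_k\big((BS)_k\big).\tag{12}$$

Here $B_M$ is a product of $O(1)$ entries of $B$. All but $O(1)$ of the $f_k$ are products of two base weights. The others are smooth, have size $N^{O(1)}$, and are supported in $[-2L,2L]^2$. The same expansion holds for any real symmetric $B$.

Let $q$ be the overlap of the pair on the unmodified sites. Pairs with $|q|>0.92$ contribute at most $e^{N(\mathcal S_0+0.17+o(1))}$, since the binary entropy of $0.04$ is below $0.17$. This is negligible because $\mathcal N=e^{N(\mathcal S+o(1))}$ and $\mathcal S>0.19$. We discard these pairs.

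**Step 2: the saddle point.** Let $\varphi_Q$ be the centered Gaussian density with covariance $Q=\left(\begin{smallmatrix}1&q\\q&1\end{smallmatrix}\right)$. For $\sigma\in\mathbb R^2$ put $\sigma^\perp=(-\sigma^2,\sigma^1)$. For $\sigma\in\{\pm1\}^2$, a symmetric $2\times2$ matrix $\Xi$ and real $\omega$, define

$$F_\sigma=\int_{\mathbb R^2}g(\sigma^1H^1)g(\sigma^2H^2)\,e^{-i\omega\sigma^\perp\cdot H}\varphi_Q(H-\Xi\sigma)\,dH,$$

$$\Psi(q,\Xi,\omega)=\log4-D(q)-\frac{|\Xi|^2}2+\sum_\pm\frac{1\pm q}2\log|F_{(1,\pm1)}|,$$

where $|\Xi|$ is the Frobenius norm and $D(q)=\sum_\pm\frac{1\pm q}2\log(1\pm q)$.

We claim that, for $\varepsilon\le\varepsilon_0$ and $|q|\le0.93$, $\Psi$ has a unique and nondegenerate maximum at $(0,m\,\mathrm{Id},0)$, where it equals $2\mathcal S$.

This point is always critical. Also $\Psi\le C-|\Xi|^2/2$, and as $\varepsilon\to0$ each $F_\sigma$ converges in $C^2$ on compact sets to its value for $r=0$, uniformly in $r$. A nonzero $\omega$ strictly lowers $|F_\sigma|$, quadratically near zero. So it suffices to treat $r=0$ and $\omega=0$.

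In that case $\Psi$ is strongly concave in $\Xi$, by Prékopa's theorem. It is symmetric in $\Xi_{11}$ and $\Xi_{22}$, so these may be taken equal. Put $a_\pm=\Xi_{11}\pm\Xi_{12}$, so that $|\Xi|^2=a_+^2+a_-^2$. Then $F_{(1,\pm1)}$ is the probability that two standard normals of correlation $\pm q$ are both below $a_\pm$.

Let $\Pi(q)\Phi(m)^2$ be this probability for threshold $m$ and correlation $q$, and put

$$u(q)=(1+q)\,\Phi\Big(m\sqrt{\tfrac{1-q}{1+q}}\Big)\Big/\Phi(m).$$

Bound each $\log F$ by its tangent at $a_\pm=m$, and maximize over $a_\pm$. This gives

$$\Psi-2\mathcal S_0\le-D(q)+\sum_\pm\Big[\frac{1\pm q}2\log\Pi(\pm q)+\frac{m^2}2\Big(\frac{u(\pm q)}{\Pi(\pm q)}-1\Big)^2\Big].$$

The Hermite expansion gives $\Pi(q)=1+\sum_{j\ge1}c_jq^j$, with $c_j\ge0$, $c_1=m^2$, $c_2=m^4/2$ and $\sum c_j=1/\Phi(m)-1<0.442$. The logarithmic terms therefore sum to at most

$$\sum_j(c_{2j-1}+c_{2j})q^{2j}\le0.29q^2+0.152q^4.$$

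Now take $q\ge0$. Tangents and chords of $\Phi$ on $[0,\infty)$ give

$$(1+q)(1-0.28q)\le u(q)\le1+q-m^2q,\qquad1-q\le u(-q)\le1-q+m^2q.$$

Also $1+m^2q\le\Pi(q)\le1+0.442q$ and $1-0.442q\le\Pi(-q)\le1$. So the two squared brackets are at most $q^2/4$ and $q^2$. Since $D(q)\ge q^2/2+q^4/12+q^6/30$,

$$\Psi-2\mathcal S_0\le-q^2(0.049-0.069q^2+0.033q^4)\le-0.01q^2.$$

With strong concavity in $\Xi$, this proves the claim.

Let $F_k$ denote $F_{S_k}$ with one of two changes. Either the integral is replaced by its Riemann sum on $\Lambda_k^2$, cut off at $L$, or $g$ is replaced by its smooth interpolant in $\chi_k^0$. When Riemann sums occur we require $|\omega|\le\pi/\Delta$. With $t=|q|+|\Xi-m\,\mathrm{Id}|+|\omega|$, we have

$$4^Ne^{-ND(q)-N|\Xi|^2/2}\prod_k|F_k|\le C\mathcal N^2(1+t^2)^{-cN}.\tag{13}$$

Indeed, at $t=0$ the left side is $(1+o(1))\mathcal N^2$. On compact sets $F_k-F_{S_k}=O(\Delta)$ in $C^1$. So the logarithm changes by at most $-cNt^2+O(N\Delta t)$ for small $t$, and by at most $-cN$ on the rest of a compact set. For large $t$, use $|F_k|\le C/(1+|\omega|)$, which follows by summation or integration by parts. The bound (13) survives omitting $O(1)$ factors or changing $Q$ by $O(1/N)$.

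**Step 3: a Gaussian substitute for the disorder.** For $U\in\mathbb C^{N\times2}$ put $\theta_{kl}=(U_k\cdot S_l+U_l\cdot S_k)/\sqrt N$. The mean of $e^{U\cdot BS}$ is

$$\mathcal M=\prod_{k<l}\cosh\theta_{kl}\qquad\text{or}\qquad\mathcal M_0=\exp\Big(\frac14\sum_{k,l}\theta_{kl}^2\Big),$$

for unconditioned $\pm1$ couplings or for the Gaussian orthogonal ensemble (GOE), respectively. Regard both as functions of independent variables $\theta_{kl}$, $k\le l$. A factor $B_M$ is then produced by a derivative $\partial_M$.

Let $R$ be the Taylor polynomial of degree $K$ of $\log(\mathcal M/\mathcal M_0)$. With a constant $R_*$ fixed below, put

$$\mathcal P=e^{R_*}\sum_{j\le K}\frac{(R-R_*)^j}{j!},\qquad\mathcal P_M=\mathcal M_0^{-1}\partial_M(\mathcal M_0\mathcal P).$$

Then $\mathcal M_0\mathcal P$ is the generating function of a polynomial multiple of the GOE law. Write $\tilde{\mathbb E}$ for the integral against it. It is invariant under reversing a row and its column. We show that replacing $\mathbb E$ by $\tilde{\mathbb E}$ in the terms (12) makes a negligible total error.

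*A formula for $\tilde{\mathbb E}$.* For real $S$ of rank two, put $Q=S^{\mathsf T}S/N$ and $\mathcal T(H)=\sum_kS_k^\perp\cdot H_k$. Give $\Xi$ the density proportional to $e^{-N|\Xi|^2/2}$, and set

$$p_S(H)=\mathbb E_\Xi\prod_k\varphi_Q(H_k-\Xi S_k).$$

This Gaussian density has generating function $\mathcal M_0\,e^{\mathcal T(U)^2/4N}$.

Along the line $U_k\mapsto U_k+i\omega S_k^\perp$ the $\theta_{kl}$ are constant, and $c_S\int e^{\mathcal T(U)^2/4N}d\omega=1$ with $c_S=\sqrt{N/4\pi}\,\operatorname{Tr}Q$. Inserting this identity in the Fourier inversion formula gives

$$\tilde{\mathbb E}\,B_M\prod_kf_k=c_S\int_{\mathbb R}d\omega\int dH\,\prod_kf_k(H_k)\,e^{-i\omega\mathcal T(H)}\,\mathcal P_M(-\nabla)p_S(H),\tag{14}$$

where $-\nabla$ is substituted for $U$.

*The $\pm1$ integral.* Let $S$ be a pair of configurations, and let $H_k^a\in S_k^a\Lambda_k$ with $|H|_\infty\le2L$. Put $V=-\nabla\log p_S(H)$. Then $V_k=Q^{-1}(H_k-\bar\Xi S_k)$, where $\bar\Xi=O(L)$ is a smooth function of $Q$ and $H^{\mathsf T}S/N$. Also

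$$e^{-V\cdot H}\mathcal M(V)\le e^{-V\cdot H}\mathcal M_0(V)\le C(2\pi)^N(\det Q)^{N/2}p_S(H).$$

Use Fourier inversion on the dual torus, and include the factor $2^{N-1}$ from the conditioning:

$$\mathbb E[B_M;\,BS=H]=\frac12\Big(\frac\Delta{2\pi}\Big)^{2N}\int e^{-U\cdot H}\,\partial_M\mathcal M\ d\Theta,\qquad U=V+i\Theta.\tag{15}$$

Change signs so that $S_k=(1,\pm1)$. The sites form two blocks, each of size at least $0.03N$. The torus has coordinates

$$a_k=\Theta_k\cdot(1,\pm1)/\sqrt N,\qquad b_k=\Theta_k\cdot(1,\mp1)/\sqrt N\qquad\text{in }\mathbb R/\pi\mathbb Z.$$

The imaginary part $\vartheta_{kl}$ of $\theta_{kl}$ is $a_k+a_l$ inside a block and $b_k+b_l$ across blocks. From $|\cosh(v+i\vartheta)|^2=\cosh^2v-\sin^2\vartheta$ we get

$$|\partial_M\mathcal M(U)|\le C\mathcal M(V)\,e^{-(1-CL^2/N)\mathcal W/2},\qquad\mathcal W=\sum_{k<l}\sin^2\vartheta_{kl}.$$

The zeros of $\mathcal W$ form four circles: the circle $\Theta_k=\omega S_k^\perp$, $|\omega|\le\pi/\Delta$, and its translates by $a_k\mapsto a_k+\pi/2$ on one or both blocks.

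The region $\mathcal W>10NL$ is negligible. Elsewhere, apply to each block, and to the pair of blocks, the identity

$$\sum_{k\le n,\,l\le n'}\sin^2(u_k+u'_l)=\tfrac12nn'\,(1-\operatorname{Re}zz'),$$

where $z,z'$ are the averages of $e^{2iu_k}$ and $e^{2iu'_l}$. After translation by a zero of $\mathcal W$, all these averages have real part $1-O(L/N)$, and one of the two cross averages is real. Then $\operatorname{Im}z\operatorname{Im}z'\ge0$ in all three products. Writing $N_k$ for the size of the block of $k$, we obtain

$$\mathcal W\ge\sum_k\big(N_k\sin^2a_k+(N-N_k)\sin^2b_k\big)-CL^2.$$

Round the translation to a grid of mesh $N^{-10}$. The integrand of (15), with its prefactor, is then at most $e^{CL^2}\Delta^{2N}p_S(H)$ times a sum of $N^{O(1)}$ translates of a product probability density in $\Theta$. The factors of this density are sub-Gaussian, with moments within $O(L^2/N)$ of those of $N(0,Q^{-1})$.

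The same domination holds for $\mathcal M_0$ over one period in $\omega$, with $C$ in place of $e^{CL^2}$. The reason is that $\frac14\sum\vartheta_{kl}^2\ge\frac12\sum\Theta_k\cdot Q\Theta_k$ once the $b_k$ sum to zero on a block.

*Localization.* Weight $(S,H,\Theta)$ by $\Delta^{2N}p_S(H)\prod_k|f_k(H_k)|$ times the product density. By (13) the total mass is $N^{O(1)}\mathcal N^2$. Given $S$ and $\Xi$, the rows $(H_k,\Theta_k)$ are independent. By (13) and Hoeffding's inequality with truncation, the following hold outside a set of mass $e^{-N^c}\mathcal N^2$:

- $|q|+|\Xi-m\,\mathrm{Id}|\le N^{-2/5}$ and $|\Theta|_\infty\le N^{1/10}$;
- the empirical moments of $(S_k,H_k,\Theta_k)$ of degree at most eight are within $N^{-1/3}$ of constants.

There $\theta_{kl}=O(N^{-2/5})$, and

$$R=-\frac14\sum_k\theta_{kk}^2-\frac1{24}\sum_{k,l}\theta_{kl}^4+O(N^{-2/5}).$$

The two sums are smooth functions of those moments. Hence $|R-R_*|\le N^{-1/4}$ for a constant $R_*$, which we now fix.

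Wherever $|\Theta|_\infty\le N^{1/10}$ and $|R-R_*|\le N^{-1/4}$, we have $|\mathcal M-\mathcal M_0\mathcal P|\le CN^{-K/4}|\mathcal M_0|$. Cauchy's estimate on discs of radius $N^{-1/2}$ gives the same bound after applying $\partial_M$. Outside the translates of this region by the zeros of $\mathcal W$, both integrals are negligible.

The total error is therefore $N^{O(1)-K/4}\mathcal N^2$, with $O(1)$ independent of $K$. For large $K$ we may replace (15) by

$$(1+\varsigma(H))\,\Delta^{2N}c_S\int_{|\omega|\le\pi/\Delta}e^{-i\omega\mathcal T(H)}\,\mathcal P_M(-\nabla)p_S(H)\,d\omega.\tag{16}$$

The first factor arises as follows. Both (15) and (16) vanish unless $\mathcal T(H)=0$. The four circles give $\frac12(1+\varsigma_+)(1+\varsigma_-)$, where $\varsigma_\pm$ is the parity of the degree sum inside a block. The total degree sum is even, and $\mathcal T=0$ equates the two cross sums. So $\varsigma_+=\varsigma_-=\varsigma$. Explicitly, $\varsigma=\pm\exp(i\pi\Delta^{-1}\sum S_k^\perp\cdot H_k)$, with the sum over one block and a sign independent of $H$.

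*From sums to integrals.* Sum (16) against $\prod_kf_k$, and expand $\mathcal P_M$ into monomials. For fixed $\Xi$ and $\omega$, the sum over $H$ factorizes over sites.

In the term with $\varsigma$, one of the blocks has frequency at distance at least $\pi/2\Delta$ from $(2\pi/\Delta)\mathbb Z$. Almost all its factors are $O(\Delta)$, so this term is negligible. By (13), the range $|\omega|>N^{1/4}$ is negligible in both (14) and (16).

For $|\omega|\le N^{1/4}$, each single-site sum equals the corresponding integral up to $N^{O(1)-K'/4}$, uniformly in $\Xi$, because $\kappa$ reproduces polynomials. Choose $K'$ large in terms of $K$, and telescope the product using (13). This turns the sum into (14), as required.

**Step 4: each unit of rank gains a factor.** Before Step 1, declare $d$ further sites to be modified, leaving their base weights in place.

Reversing one unmodified spin in both replicas preserves $q$ and the $\tilde{\mathbb E}$-integral. So the two parity indicators may be replaced by

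$$\tfrac14\Big(1+\prod_k\operatorname{sgn}S_k^1\operatorname{sgn}S_k^2\Big).$$

In the second term each modified weight is multiplied by $\operatorname{sgn}s$, and the $d$ extra weights become odd. In both terms, therefore, the ranks sum to at least $d$. The signs at unmodified sites will be bounded by one.

Use (14) with $B_M=1$, keeping the rows $S_k$ at modified sites as real variables on which the weights act. Differentiating in these rows alters $O(1)$ factors, at a cost polynomial in $N$ and $t$. By (13), the region $t>N^{-2/5}$ is negligible.

Fix the unmodified spins, $\Xi$ and $\omega$, with $t\le N^{-2/5}$, and integrate the unmodified $H_l$. Let $\mathbf x$ collect the variables $x_k^a=(S_k^a,H_k^a)$ at modified sites, and put $\rho=(t+N^{-1/2})^{-1/2}$. We claim that the result is

$$\sqrt N\prod_{l\text{ unmodified}}F_l\big|_{\mathbf x=0}\ \prod_{k,a}e^{-x_k^a\cdot A_0x_k^a/2}\ \Upsilon(\mathbf x),\tag{17}$$

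where $\Upsilon$ is analytic and bounded by $C$ on the complex ball $|\mathbf x|\le\rho$. Note that $\frac12N^{1/5}\le\rho\le N^{1/4}$. Apart from $c_S=O(\sqrt N)$, there are three contributions.

First, the modified rows add $N^{-1}\sum_kS_kS_k^{\mathsf T}$ to $Q$. The gradient of $\log F_l$ in $Q$ has diagonal entries $(m^2-\gamma)/2$ and off-diagonal entries $S_l^1S_l^2m^2/2$, up to $O(t+\Delta)$. The off-diagonal entries average to $O(t+\Delta)$ over $l$. So $\prod_lF_l$ is multiplied by

$$\exp\Big(\frac{m^2-\gamma}2\sum_k|S_k|^2+O\big((t+\Delta)\rho^2+\rho^4/N\big)\Big).$$

Second, a modified site contributes

$$e^{-i\omega S_k^\perp\cdot H_k}\varphi_Q(H_k-\Xi S_k)=\exp\big(-\tfrac12|H_k-mS_k|^2+O(1)\big).$$

These two contributions give the Gaussian factor in (17), times a bounded analytic function.

Third, consider $\mathcal P(-\nabla)$. A derivative multiplies an unmodified factor by $O(1)$ and a modified factor by $O(\rho)$. In absolute value, $\theta_{kl}$ thus counts as $O(N^{-1/2})$, $O(N^{-1/4})$ or $O(1)$, according as none, one or both of $k,l$ are modified. Hence $\sum_k\theta_{kk}^2$ and all $\sum_{k<l}\theta_{kl}^{2j}$ with $j\ge2$ count as $O(1)$, and so does $\mathcal P$. This proves (17).

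By Cauchy's estimate, the Taylor coefficients of $\Upsilon$ of degree $j$ are $O(\rho^{-j})$. The weights are supported in $|\mathbf x|\le CL$, so the Taylor remainder of a large fixed order is negligible.

A weight of rank $d_k$ satisfies $\rho^{-|\beta|}|(\chi_k,x^\beta)|\le C\rho^{-d_k}$ for every fixed $\beta$, since $\rho\le N^{1/4}$. Each weight occurs in both replicas. Applying the weights to (17) therefore gives a factor at most

$$C\rho^{-2d}=C(t+N^{-1/2})^d.$$

There are at most $CN^{-1/2}4^Ne^{-ND(q)}$ pairs with overlap $q$, and $\Xi$ has density $CN^{3/2}e^{-N|\Xi|^2/2}$. By (13),

$$\mathbb EZ[\chi]^2\le CN^{3/2}\sum_q\int(t+N^{-1/2})^de^{-cNt^2}\,d\Xi\,d\omega+O(N^{-20})\le CN^{-d/2}.$$

The last step uses that the values of $q$ have spacing of order $1/N$ and that the integral is four-dimensional. This proves Lemma 4. ∎

## 7. Conclusion

For the ensembles (1), with $N$ even and $\varepsilon\le\varepsilon_0$, the $O(N^2)$ bits proposed in [2] determine every coupling if and only if $r\le1$. For larger $r$ an extra factor $\log N$ is necessary and sufficient. The correlations among the spins of an example, which were left unknown in [2], are described to second order by the covariance $P(B)^{-1}$. A linear correction to the loss removes the bias they cause.

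Our constants are not explicit, and we have not located a sharp critical value of $\alpha$. The window $\varepsilon$ is small, so we reproduce the small-field exponent of the Palmer–Pond law but not its whole shape.

The main open case is the distribution produced by a quench, which weights each MS by its basin. Corollary 2 applies to it when the data are unlimited, since every MS lies in its own basin, but Theorem 1 does not. The fields of quenched states are well fitted by $r=1$ [2]. If the same criterion governs them, a quench lies exactly on the boundary of perfect learning from $O(N)$ examples.
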